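# A Square-Function Law for Physical Network Flows and Application to Robust Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the flows that uncertain loads can produce at a node of a dissipative network whose densities are confined by two extreme scenarios. The network obeys parabolic equations with a power-law potential, a friction exponent in $(1,2]$, and constant compression ratios. It starts from a steady state with nonzero flow on every edge, and the injections vary in a sufficiently narrow interval. We prove that the flows at a load node are given by the solution of an explicit ordinary differential equation, evaluated at a Littlewood–Paley square function of the load history. The error is uniformly small over all Lipschitz loads and all times. At a node with both inflowing and outflowing edges, the worst-case flow is therefore infinite, however narrow the interval. Under a ramp limit $R$ it is asymptotic to a constant multiple of $\sqrt{\log R}$. At the other load nodes the flows stay bounded. We discuss the consequences for flow limits and integrated costs in robust optimization of gas pipelines.

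## I. Introduction

Transporting a commodity over a physical network requires decisions to be made before the loads are known. A standard approach prescribes an interval for each injection and requires feasibility for every load history in these intervals. This gives infinitely many constraints, each involving a system of partial differential equations (PDEs).

Misra, Vuffray and Zlotnik [1], building on [2]–[4], showed that two scenarios suffice for the density constraints of a parabolic network model. Ordered injections give ordered densities, so the largest and smallest injections enclose every density trajectory, regardless of how fast the loads vary.

The flows at the ends of the edges matter as well. They pass through meters and compressors, and they enter the objective function in [1], which is evaluated there for a nominal load. We ask what the same uncertainty set does to them. *When the loads stay in a narrow interval, which flows can occur at a node?*

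For narrow intervals around a steady state with nonzero flows, we answer this for every load history. Up to a uniformly small error, the vector of flows at the node is $X(S)$. The curve $X$ solves an explicit ordinary differential equation (ODE) that involves only the adjacent edges. The number $S\ge0$ adds up the squared oscillations of the past load over all time scales.

A bounded load can oscillate on arbitrarily many scales, so the load interval does not bound $S$. Where the commodity passes through the node, $X$ is unbounded, and so are the flows. We find their exact growth rate under a ramp limit. We also show that their time integrals remain close to the nominal values.

Section II reviews related work, and Section III gives the formulation. Section IV states the main theorems, Section V discusses applications, and Section VI concludes. The proofs are in Appendices A–C.

## II. Motivation and Background

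### A. Monotonicity and Robust Optimization

The two-scenario principle has been used for pipeline scheduling [5] and expansion planning [6]. For steady passive networks, Thürauf, Grübel and Schmidt [7] decide robust feasibility through finitely many worst-case scenarios. Transient load fluctuations have been studied by linearization [8]. Mazón and Toledo [9] prove well-posedness of doubly nonlinear diffusion on graphs with time-dependent nodal injections. We know of no earlier determination of worst-case transient flows under interval uncertainty.

### B. Gradient Bounds for Nonlinear Diffusion

A flow bound is a gradient bound for an equation of $p$-Laplace type with a point source. The Riesz potential estimates of Duzaar and Mingione [10], Kuusi and Mingione [11], and Dong and Zhu [12] do not decide this case, because the potential of such a source diverges logarithmically at the node.

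For elliptic transmission problems with bounded interface data, log-Lipschitz estimates are known [13], [14], and Lipschitz regularity can fail already for the Laplacian [15]. The growth found here has a different origin. The interface is a single point, and the effect is absent from the linearized equation.

Our proof uses Campanato iteration with intrinsic scaling in the sense of DiBenedetto [16]. Following an approximating polynomial across scales by a finite-dimensional dynamics is an idea found in the work of Andersson, Shahgholian and Weiss [17] and of Maz'ya and McOwen [18]. Here we identify that dynamics and its clock $S$, and control the error over arbitrarily many scales.

## III. Uncertain Flows on Metric Graphs

### A. System Dynamics

Consider a finite connected metric graph without loops. On each edge $e$, the density and flow satisfy
$$
\partial_t\rho_e+\partial_x\phi_e=0,\qquad \partial_x(\rho_e^m)=-\beta_e\,g(\phi_e),\qquad g(\phi)=|\phi|^{\gamma-1}\phi, \tag{1}
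$$
where $\beta_e>0$, $m\ge1$ and $1<\gamma\le2$. These are potential difference systems in the sense of [1]. The isothermal ideal gas model has $m=\gamma=2$.

At the end of $e$ adjacent to node $i$ we require $\rho_e=\alpha_{ei}\rho_i$, with a constant compression ratio $\alpha_{ei}>0$. The density is fixed on a nonempty set of *slack nodes*. At each remaining node, called a *load node*, the flows into the adjacent edges sum to the injection $q_i(t)$.

**Assumption 1.** There is a steady state $(\bar\rho,\bar\phi)$, with injections $\bar q$, that has positive density and nonzero flow on every edge.

### B. Uncertainty Set and Density Envelope

Let $\mathcal U_\Delta$ be the set of Lipschitz loads that equal $\bar q$ for $t\le0$ and satisfy $|q_i(t)-\bar q_i|\le\Delta$. Let $\mathcal U_{\Delta,R}$ be the subset with $|\dot q_i|\le R\Delta$.

A weak solution has continuous density on each edge and locally bounded flow, and equals $(\bar\rho,\bar\phi)$ for $t\le0$. It satisfies the nodal density conditions pointwise and the friction law almost everywhere. Moreover,
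$$
\sum_e\iint(\rho_e\partial_t\zeta+\phi_e\partial_x\zeta)\,dx\,dt+\sum_i\int q_i(t)\zeta(t,i)\,dt=0
$$
for all Lipschitz $\zeta$ on the graph that have compact support in time and vanish at slack nodes.

**Proposition 1.** *Under Assumption 1 and for small $\Delta$, there are steady states $\rho^\pm$ with injections $\bar q_i\pm\Delta$ and $|\rho^\pm-\bar\rho|\le C\Delta$. Every $q\in\mathcal U_\Delta$ has a weak solution with $\rho^-\le\rho\le\rho^+$.*

From now on, a *solution* is any weak solution in this envelope. This includes the classical solutions to which [1, Theorem 2] applies. We do not need uniqueness.

### C. Nodal Quantities

Fix a load node $j$ and orient its edges $e=1,\dots,d$ away from it. The vector $\underline\phi(t)$ of flows at $j$ is defined by
$$
\lim_{r\to0}r^{-3}\int_{t-r^2}^t\int_0^r|\phi_e(t',x)-\underline\phi_e(t)|^2\,dx\,dt'=0 .
$$
For a classical solution, $\underline\phi_e(t)=\phi_e(t,0)$. We now write $\bar\phi\in\mathbb R^d$ for the nominal flows at $j$, and $\mathcal O$ for the open orthant containing $\bar\phi$. The node is a *transit node* if these flows have both signs, and a *terminal node* otherwise.

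Put $a=(\gamma-1)/2$. For $X\in\mathcal O$ define
$$
Y_e=\big(\beta_e\alpha_{ej}^{-m-1}g'(X_e)\big)^{-1/2},\qquad W=\sum_eY_e,\qquad w_e=\frac{Y_e}{W},\qquad b_e=\frac{a\,w_e}{X_e}.
$$
In the linearized problem on half-lines with frozen coefficients, a change of load is divided among the edges in the proportions $w_e$. Let $X(s)$ solve
$$
\dot X_e=V_e(X):=w_e\Big(b_e-\sum_{e'}w_{e'}b_{e'}\Big),\qquad X(0)=\bar\phi . \tag{2}
$$

Extend the load to a solution of the heat equation on $y>0$:
$$
\Psi(t,y)=\int_0^\infty H(\tau,y)\,q_j(t-\tau)\,d\tau,\qquad H(\tau,y)=\frac{y\exp(-y^2/4\tau)}{2\sqrt\pi\,\tau^{3/2}} .
$$
The *square function* of the load is
$$
S(t)=\int_0^1\!\!\int_0^\infty y\,H(\tau,y)\,\Psi_y(t-\tau,y)^2\,dy\,d\tau . \tag{3}
$$
It is the square of a parabolic Littlewood–Paley function, and it does not depend on the network.

## IV. Worst-Case Flow Properties

The first theorem describes the response to each load, and the second takes the supremum over loads. They are proved in Appendices B and C.

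### A. Square-Function Result

**Theorem 2.** *Suppose Assumption 1 holds. For every $\epsilon>0$ there is $\Delta_0>0$ such that, for all $\Delta\le\Delta_0$, all $q\in\mathcal U_\Delta$, every corresponding solution and every $t$, the vector $\underline\phi(t)$ exists and*
$$
\big|\underline\phi(t)-X(S(t))\big|\le\epsilon .
$$

The threshold $\Delta_0$ is independent of the ramp rate and the horizon. The error stays below $\epsilon$ even when the flows are arbitrarily large.

### B. Worst-Case Result

**Theorem 3.** *There is a universal constant $0<\kappa\le(2\pi\mathrm e)^{-1/2}$ with the following property. Suppose Assumption 1 holds, $\Delta>0$ is sufficiently small, and $0<T\le\infty$.*

*(i) If $j$ is a transit node, then $V(\vartheta)=\vartheta/2$ has a unique solution $\vartheta\in\mathcal O$. For each adjacent edge,*
$$
\sup_{q\in\mathcal U_{\Delta,R}}\ \sup_{t\le T}|\underline\phi_e(t)|=(1+o(1))\,|\vartheta_e|\,\Delta\sqrt{\kappa\log R}\qquad(R\to\infty).
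$$
*Smooth loads that vary only at $j$ attain this rate.*

*(ii) If $j$ is a terminal node, then $\underline\phi(t)$ is bounded uniformly over $\mathcal U_\Delta$ and all $t$.*

The constant $\kappa$ is defined by the variational formula (19).

## V. Discussions and Applications

### A. An Offtake on a Uniform Line

Take $\gamma=2$ and $\bar q_j=0$ at a node joining two identical pipes without a compressor. Then $w_1=w_2=\frac12$, and (2) reads $\dot X_1=1/(8X_1)$. Up to the error $\epsilon$, the flow through the node is
$$
\sqrt{\bar\phi_1^{\,2}+S(t)/4}.
$$

A heuristic explanation is that an oscillating load adds friction in a layer around the node, because friction is convex in the flow magnitude. When the oscillation speeds up, the layer thins. The pressure difference that it supported then drives additional flow through the node.

### B. Application to Robust Optimal Control

Under Assumption 1, no finite flow limit at a transit node holds for all loads in an interval around $\bar q_j$. This is true for intervals of any positive width, since each contains a narrow one. Every single scenario has bounded flows on a finite horizon, so testing finitely many scenarios cannot reveal that the supremum is infinite.

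Theorem 2 also identifies the missing information. A family of loads in a narrow interval has bounded flows at a transit node if and only if its square functions are bounded. A ramp limit is one way to ensure this. Without one, a single load can cause blow-up.

**Corollary 4.** *In the setting of Theorem 3(i), let $T<\infty$ and*
$$
q_j(t)=\bar q_j+\Delta\sin\log\frac{T}{T-t},\qquad 0\le t<T,
$$
*with the other loads nominal. The densities stay between $\rho^-$ and $\rho^+$, while $|\underline\phi_e(t)|\asymp\sqrt{\log(1/(T-t))}$ as $t\uparrow T$.*

### C. Integrated Costs

Large flows can occur only for a small fraction of the time.

**Corollary 5.** *There are universal constants $c,C>0$ such that $\int_t^{t+1}\exp(cS/\Delta^2)\le C$ for all $q\in\mathcal U_\Delta$ and all $t$. Under Assumption 1, for all finite $T$ and $n\ge1$,*
$$
\lim_{\Delta\to0}\ \sup_{q\in\mathcal U_\Delta}\int_0^T|\underline\phi(t)-\bar\phi|^n\,dt=0 .
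$$

For narrow intervals, this supports evaluating an integral cost at the nominal load, as in [1], when the integrand is a continuous function of the flows at load nodes with polynomial growth.

### D. Scope

The growth in Theorem 3 is very slow, and at high ramp rates inertia cannot be neglected [1]. The blow-up is thus a property of the model and its uncertainty set, and should not be read as a prediction for real pipelines. The threshold $\Delta_0$ is not explicit. We prove no upper bound for wide intervals, vanishing nominal flows, or time-varying compression.

## VI. Conclusions

For narrow load intervals around a steady state with nonzero flows, the flows at a load node are determined, up to a uniformly small error, by one quadratic functional of the load history. The interval controls densities and time-integrated flows. Instantaneous flows at a transit node require a bound on the square function as well, and their worst case grows like the square root of the logarithm of the ramp limit.

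## Appendix A: Proof of Proposition 1

Consider the steady map from densities at load nodes to injections. It is $C^1$ near $\bar\rho$, because no flow vanishes. Its Jacobian has nonpositive off-diagonal entries, which are negative for adjacent nodes. Its column sums are nonnegative, and positive at neighbors of slack nodes. By connectivity it is a nonsingular M-matrix, so its inverse is nonnegative. The inverse function theorem gives $\rho^\pm$, with $\rho^-\le\bar\rho\le\rho^+$.

We use a monotone lumped scheme similar to that of [1]. Subdivide the edges. Give each grid node the mass $m_i\rho_i$ of its adjacent half-cells, and define each cell flow by (1) with a difference quotient of $\rho_e^m$. Steady states solve this scheme exactly.

The flow from a node to its neighbor increases with the first density and decreases with the second. For two discrete solutions, summing the mass balances over $\{i:\rho_i>\tilde\rho_i\}$ therefore gives
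$$
\frac{d}{dt}\sum_im_i(\rho_i-\tilde\rho_i)_+\le\sum_i(q_i-\tilde q_i)_+ .
$$
Comparison with $\rho^\pm$ gives the envelope and global existence. Comparison with time translates gives $\sum_im_i|\dot\rho_i(t)|\le\sum_i\int_0^t|\dot q_i|$.

On bounded time intervals, the discrete flows thus have uniformly bounded variation along each edge. They are also bounded, since the envelope bounds the mean of $g(\phi_e)$. The interpolated densities are uniformly Lipschitz in $x$, and uniformly Lipschitz in $t$ with values in $L^1$. A subsequence converges uniformly as the mesh is refined. By Helly's theorem, the slopes and flows then converge in $L^1$ at each time. The limit is a weak solution in the envelope. ∎

## Appendix B: Proof of Theorem 2

We approximate the solution on shrinking cylinders by a steady flow plus the linear response to the load. We then compute how that steady flow changes between scales.

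Move the observation time to $t=0$. Constants may depend on the network, the nominal state and the scale ratio $\theta\in(0,1/8)$ chosen below. They never depend on the load or on $\varepsilon$. Constants written $C_*$ are also independent of $\theta$. The symbol "const" denotes a number independent of the edge.

### A. Frames

Put $u_e=\rho_e/\alpha_{ej}$ and take $\alpha_{ej}x$ as the new coordinate $x$. Then $u$ is continuous at the node, and
$$
\partial_tu_e+\partial_x\phi_e=0,\qquad \nu(u_e)\,\partial_xu_e=-\beta_e\alpha_{ej}^{-m-1}g(\phi_e),\qquad \nu(u)=mu^{m-1}. \tag{4}
$$

Let $Q_r=(-r^2,0)\times(0,r)$ and $[\varphi]_r=(r^{-3}\iint_{Q_r}|\varphi|^2)^{1/2}$. Unmarked double integrals are over $t<0$, $y>0$. The kernel
$$
\Gamma(t,y)=(\pi|t|)^{-1/2}\exp(-y^2/4|t|)
$$
satisfies $\Gamma_t+\Gamma_{yy}=0$.

Fix a smooth cutoff $\chi$ that is even in $y$, equals one near the origin, and is supported in $|t|<1/4$, $|y|<1/2$. Put $\chi_r=\chi(t/r^2,y/r)$ and
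$$
M_r=(\partial_t+\partial_y^2)(\chi_r\Gamma),\qquad \langle\varphi\rangle_r=\iint\varphi M_r,\qquad K_r=(\chi_r-\chi_{\theta r})\Gamma .
$$
Then $M_r$ is smooth with integral one, and $(\partial_t+\partial_y^2)K_r=M_r-M_{\theta r}$. The function $K_r$ vanishes to infinite order at $t=0$, and $\partial_yK_r=0$ at $y=0$.

The following quantities depend only on the load:
$$
P_r=\langle\Psi\rangle_r,\qquad N_r=\langle y\Psi_y\rangle_r,\qquad A_r=[y\Psi_y]_r,
$$
$$
\omega_r=\iint(\Psi-P_r)^2\,\partial_tK_r-(P_{\theta r}-P_r)N_{\theta r}+\tfrac12(P_{\theta r}-P_r)^2 . \tag{5}
$$

A *frame* is a triple $(r,u_0,\Phi)$ with $r,u_0>0$ and $\Phi\in\mathcal O$. Evaluate $Y,W,w,b$ at $\Phi$, and write $\eta=1/|\Phi|$, $\Sigma=\sum_e\Phi_e$ and $\nu_0=\nu(u_0)$. On edge $e$ set
$$
x=\sqrt{\nu_0}\,Y_e\,y,\qquad p_e=\frac{\phi_e-\Phi_e}{w_e},\qquad v_e=\sqrt{\nu_0}\,W(u_e-u_0)+\frac{\Phi_e\,y}{\gamma w_e}. \tag{6}
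$$
Then $v_t+p_y=0$, the function $v$ is continuous at the node, and $\sum_ew_ep_e=q_j-\Sigma$ there in the weak sense.

The *linear response* is $\hat p=\Psi-\Sigma$, with a potential $\hat v$ satisfying $\hat v_y=-\hat p$ and $\hat v_t=-\hat p_y$. The *excess* of the frame is
$$
E=\min_{\rm const}r^{-1}[v-\hat v-{\rm const}]_r+|\Sigma-P_r|+r^{1/4}.
$$

Let $\mathcal K=\{\Phi\in\mathcal O:\min_e|\Phi_e|\ge c_0(1+|\Phi|)\}$, with $c_0$ from Proposition 6. A frame is *centered* if $\langle p_e\rangle_r=0$ for all $e$. It is *$\varepsilon$-good* if
$$
\Phi\in\mathcal K,\qquad E\le\varepsilon,\qquad |\Phi|\le r^{-1/8},\qquad |\Phi|\,[u-u_0]_r\le r^{1/2},
$$
and both $u_0$ and the values of $u$ on $Q_r$ are within $\varepsilon$ of $\bar\rho_j$.

### B. Technical Propositions

The proof has three components, concerning the ODE, the load, and one change of scale.

**Proposition 6.** *The solution of (2) exists for $s\ge-s_0$, for some $s_0\in(0,1)$. For some $c_0>0$, its $c_0$-neighborhood lies in $\mathcal K$. Let $\mathcal P(s,s')$ be the propagator of the linearization of (2) on $\{\sum_e\xi_e=0\}$, and let $s\ge s'-1$.*

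*(a) At a terminal node, $X$ is bounded and $\|\mathcal P(s,s')\|\le C\exp(-c(s-s'))$.*

*(b) At a transit node, $X(s)/\sqrt s$ tends to the unique solution $\vartheta\in\mathcal O$ of $V(\vartheta)=\vartheta/2$, and $\|\mathcal P(s,s')\|\le C\big((2+s')/(2+s)\big)^{a/4}$.*

Let $I(\tau)$ be the inner integral in (3) at $t=0$. For $r_k=r_0\theta^k$, abbreviate $A_k=A_{r_k}$ and $\omega_k=\omega_{r_k}$, and put
$$
\sigma_k=\int_{r_{k+1}^2}^{r_k^2}I\,d\tau,\qquad \Omega_n=\sum_{k=0}^{n-1}\omega_k,\qquad \tilde A_k=\sum_{i=0}^k(2/3)^{k-i}A_i .
$$

**Proposition 7.** *The following hold uniformly in $r_0$ and in the indices.*

*(a) $A_r\le C_*\Delta$, $\ [\Psi-P_r]_r\le C_*A_r$ and $|\omega_r|\le CA_r^2$. For each Lipschitz load, $A_r=O(r)$ and $S<\infty$.*

*(b) $\Omega_n=\sum_{k=0}^{n-1}\sigma_k+O(\Delta^2)$.*

*(c) $\sum_{k=i}^n\tilde A_k^2\le C\big(\sum_{k=i}^n\sigma_k+\Delta^2\big)$.*

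Let $G_e$ be an antiderivative of $1/Y_e$.

**Proposition 8.** *There are $\theta$ and $\varepsilon_0$ with the following property. Let $\Delta\le\varepsilon\le\varepsilon_0$, and let $(r,u_0,\Phi)$ be $\varepsilon$-good. Put $A=A_r$, $B=A+E$ and $F=E+\varepsilon\eta A$. There is a centered frame $(\theta r,u_0',\Phi')$ with*
$$
|\Phi'-\Phi|\le CB,\qquad E'\le\tfrac12E+C\varepsilon\eta A, \tag{7}
$$
*and it is $\varepsilon$-good provided $\Phi'\in\mathcal K$. If the first frame is centered, then*
$$
W\big(G_e(\Phi_e')-G_e(\Phi_e)\big)={\rm const}+b_e\omega_r+O(\eta BF+r^{1/2}). \tag{8}
$$

### C. Proof of the Theorem

Fix a small $\varepsilon$. By the density envelope, the frame $(r,\bar\rho_j,\bar\phi)$ has
$$
E\le C(r+\Delta/r)+r^{1/4},\qquad |u-\bar\rho_j|\le C(r+\Delta)\ \text{ on }Q_r.
$$
It is $\varepsilon$-good if we choose first $r$ and then $\Delta$ small. Proposition 8 gives a centered good frame $(r_0,u_0,\Phi^0)$ with $|\Phi^0-\bar\phi|\le C\varepsilon$. We iterate as long as $\Phi^k\in\mathcal K$.

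The ratio $\eta_{k+1}/\eta_k$ is $1+O(\varepsilon)$, so (7) gives $F_k\le C\varepsilon(2^{-k}+\eta_k\tilde A_k)$. The error in (8) is therefore $O(\mathcal R_k)$, where
$$
\mathcal R_k=\varepsilon\big(\eta_k^2\tilde A_k^2+2^{-k}\big).
$$

The sum of the components of $\Phi^k$ is $\bar q_j+O(\varepsilon)$. Move $\Phi^k$ along the vector field $w$ until this sum equals $\bar q_j$, and call the result $X^k$. Then $|X^k-\Phi^k|\le C\varepsilon$, and the move changes all the $G_e$ by the same amount.

Hence (8) holds with $X^{k+1}$ and $X^k$ as the arguments of $G_e$. Apply the mean value theorem to $G_e$, and eliminate the constant using $\sum_e(X_e^{k+1}-X_e^k)=0$. Displacements of size $O(\varepsilon)$ change $Y$, $w$ and $b$ by relative amounts $O(\varepsilon\eta_k)$. We obtain
$$
X^{k+1}=X^k+\omega_kV(X^k)+O(\mathcal R_k). \tag{9}
$$

Put $D_k=X^k-X(\Omega_k)$, whose components sum to zero. Suppose inductively that frames $0,\dots,n$ are good and that $|D_k|\le\sqrt\varepsilon$ for $k\le n$. Then $\eta_k\asymp1/|X(\Omega_k)|$, and $\Phi^{n+1}\in\mathcal K$ by (7).

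The field $V$ is homogeneous of degree $-1$, and $|\omega_k|\le CA_k^2$. Taylor expansion of (9) gives
$$
D_{k+1}=\mathcal P(\Omega_{k+1},\Omega_k)D_k+O(\mathcal R_k).
$$
By Proposition 7(b), $\Omega_k$ is nondecreasing up to a total error $O(\Delta^2)$. Thus Proposition 6 applies, and
$$
|D_{n+1}|\le C\varepsilon+C\varepsilon\sum_{k\le n}\|\mathcal P(\Omega_{n+1},\Omega_{k+1})\|\,\frac{\tilde A_k^2}{|X(\Omega_k)|^2}. \tag{10}
$$

Group the indices by the integer part of $\Omega_k$. By Proposition 7(b) and (c), the sum of $\tilde A_k^2$ over each group is at most $C$. At a terminal node, the sum in (10) is then bounded by a geometric series. At a transit node it is at most
$$
C(2+\Omega_{n+1})^{-a/4}\sum_{1\le l\le\Omega_{n+1}+3}l^{a/4-1}\le C .
$$
So $|D_{n+1}|\le C\varepsilon$, which closes the induction. Consequently $|\Phi^k-X(\Omega_k)|\le C\varepsilon$ for all $k$.

For a Lipschitz load, $A_k$ and $E_k$ decay geometrically, so $\Phi^k$ converges. By (12) below, $[\phi-\Phi^k]_{3r_k/4}\le CB_k\to0$. The limit is therefore $\underline\phi(0)$.

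Finally, $I(\tau)\le C\Delta^2/\tau$ by (18), so for large $k$
$$
|\Omega_k-S(0)|\le C\Delta^2\big(1+\log(1/r_0)\big).
$$
This is at most $\varepsilon$ for small $\Delta$. Since $V$ is bounded on $\mathcal K$, we conclude that $|\underline\phi(0)-X(S(0))|\le C\varepsilon$. ∎

### D. Proof of Proposition 8

Rescale $t$, $y$ and $v$ parabolically so that the cylinder is $Q_1$, and keep $r$ for the original radius. Write $P,P',N'$ for $P_r,P_{\theta r},N_{\theta r}$, and $K$ for the rescaled $K_r$. Put $L=\eta B^2+r^{1/2}$. Goodness and Proposition 7(a) give
$$
|\hat p|+B\le C_*\varepsilon,\qquad [\hat p]_1\le C_*B,\qquad \varepsilon\eta B\le C_*F,\qquad F\le C_*B,\qquad L\le C_*\varepsilon(E+\eta A).
$$
Also, $\eta$ and $1/w_e$ are bounded on $\mathcal K$.

*Step 1: Energy estimate.* Let $z=v-\hat v-{\rm const}$, with the minimizing constant, and let $\psi=p-\hat p$. Then $z_t+\psi_y=0$. At the node, $z$ is continuous and $\sum_ew_e\psi_e=0$ weakly.

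Dropping the edge index, the friction law (4) reads $v_y=-J(p+f)$, where
$$
J(p)=\frac{g(\Phi+wp)-g(\Phi)}{w\,g'(\Phi)},\qquad f=\Big(\big(\nu_0/\nu(u)\big)^{1/\gamma}-1\Big)\frac{\phi}{w}.
$$
Put
$$
\tilde\psi=\psi+f,\qquad \mathcal J=J(\hat p+\tilde\psi)-J(\hat p),\qquad \mathcal D=\mathcal J\tilde\psi,\qquad \hat n=J(\hat p)-\hat p,
$$
so that $z_y=-\mathcal J-\hat n$. For every value of $\tilde\psi$,
$$
\tilde\psi^2\le C_*\mathcal D,\qquad |\mathcal J-\tilde\psi|\le C_*\eta\big(|\hat p\,\tilde\psi|+\mathcal D\big),\qquad |\hat n-b\hat p^2|\le C_*\eta^2|\hat p|^3 . \tag{11}
$$
The first bound follows from $|g(s)-g(s')|\ge c|s'|^{\gamma-1}|s-s'|$. The third is Taylor's formula, as is the second when $\eta|\tilde\psi|$ is small. Otherwise $|\mathcal J-\tilde\psi|\le C_*|\mathcal J|\le C_*\eta\mathcal D$.

Let $f_0=|u-u_0|/\eta$. Then $[f_0]_1\le r^{1/2}$, $\ \eta f_0\le2\varepsilon$, and $|f|\le C_*f_0(1+\eta|\tilde\psi|)$. By (11), $|f\mathcal J|\le C_*(f_0|\tilde\psi|+\varepsilon\mathcal D)$. For small $\varepsilon$ it follows that
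$$
-\psi z_y=\mathcal D-f\mathcal J+\psi\hat n\ge\tfrac12\mathcal D-C_*(f_0^2+\hat n^2),\qquad \psi^2\le C_*(\mathcal D+f_0^2).
$$
Test $z_t+\psi_y=0$ with $z$ times a squared cutoff, and sum with weights $w_e$. The nodal term vanishes. Since $[z]_1+[f_0]_1+[\hat n]_1\le C_*F$, we get
$$
\sup_{-9/16<t<0}\int_0^{3/4}|z|^2dy+\iint_{Q_{3/4}}\big(|\psi|^2+|\mathcal D|\big)\le C_*F^2 . \tag{12}
$$

Define $n=-(v_y+p)=-(z_y+\psi)$, so that $n=\hat n+(\mathcal J-\tilde\psi)+f$. By (11), (12) and $|\Sigma-P|\le E$,
$$
\|n_e-b_e(\Psi-P)^2\|_{L^1(Q_{3/4})}\le C_*(\eta BF+r^{1/2}),\qquad \|n\|_{L^1(Q_{3/4})}\le C_*L. \tag{13}
$$

*Step 2: Linear approximation.* We claim that there are numbers $l_0,l_1,\dots,l_d$ of size $O(F)$, with $\sum_{e\ge1}w_el_e=0$, such that
$$
\theta^{-1}[z_e-l_0-l_ey]_{2\theta}+|\langle\psi_e\rangle_\theta+l_e|\le C_*\theta F+C\|n\|_{L^1(Q_{3/4})}. \tag{14}
$$
Divide by $F$. If $\|n\|_{L^1}$ exceeds a threshold depending on $\theta$, take $l=0$ and use (12). Arguing by contradiction, it remains to consider a sequence with $\|n\|_{L^1}\to0$.

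Along this sequence, $z$ is bounded in $L^\infty_tL^2_y\cap L^1_tW^{1,1}_y$, and $z_t$ is bounded in $L^2_tH^{-1}_y$. By Aubin–Lions–Simon compactness [19], a subsequence converges in $L^1_tL^2_y$, and hence in $L^2$. We may assume that $w$ converges and that $\psi$ converges weakly.

The limit has $\psi=-z_y$ and satisfies both nodal conditions. So the even extension of $\bar z=\sum_ew_ez_e$ and the odd extensions of $z_e-\bar z$ solve the heat equation. By interior estimates, their first-order Taylor polynomials in $y$ at the origin bound the left side of (14) by $C_*\theta$. This proves the claim.

*Step 3: The new frame.* Let $u_0'$ be the mean of $u$ over $Q_1$ and over the edges, so that $|u_0'-u_0|\le C\eta r^{1/2}$. We seek $\Phi_e'=\Phi_e+w_e\delta_e$. The new coordinate $y$ corresponds to the old coordinate $\lambda_ey$, where
$$
\lambda_e=\big(\nu(u_0')/\nu_0\big)^{1/2}(1+w_e\delta_e/\Phi_e)^{-a}.
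$$
The new frame is centered exactly when $\delta_e=\langle p_e(t,\lambda_ey)\rangle_\theta$.

Transfer the dilation to the smooth kernel $M_\theta$. This shows that the right side is smooth in $\lambda_e\in[\frac12,2]$, and that it and its first two derivatives are $O(B)$. The intermediate value theorem gives a solution with $|\delta_e|\le CB$. It satisfies
$$
\begin{aligned}
\lambda_e&=1-b_e\delta_e+O(\eta L),\\
\delta_e&=\langle p_e\rangle_\theta-b_e\delta_e\langle y\partial_yp_e\rangle_\theta+O(\eta^2B^3+r^{1/2}),
\end{aligned} \tag{15}
$$
where $\langle y\partial_yp\rangle_\theta$ means $-\iint p\,\partial_y(yM_\theta)$.

Put $\mu=\sum_ew_e\lambda_e$ and $\bar\delta=\sum_ew_e\delta_e=\Sigma'-\Sigma$. From (6),
$$
v_e'(t,y)=\mu\Big(v_e(t,\lambda_ey)+\frac{\Phi_e'/\lambda_e-\lambda_e\Phi_e}{\gamma w_e}\,y\Big)+{\rm const}.
$$
Since $1+2a=\gamma$, the fraction equals $\delta_e+O(L)$. Also $\hat v'=\hat v+\bar\delta y$, and the parabolic Poincaré inequality gives $[\hat v-{\rm const}]_1\le CB$. Up to an error $O(L)$ in $L^2(Q_\theta)$, therefore,
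$$
v_e'-\hat v'=\mu\big(z_e(t,\lambda_ey)-l_0-l_e\lambda_ey\big)+(l_e+\delta_e-\bar\delta)\,y+{\rm const}.
$$

By (13)–(15), $|\delta_e+l_e-(P'-\Sigma)|\le C_*\theta F+CL$. Averaging with weights $w_e$ gives a bound of the same form for $|\Sigma'-P'|$, and then for $|l_e+\delta_e-\bar\delta|$. Consequently
$$
E'\le C_*\theta F+CL+\theta^{1/4}E .
$$
Choosing first $\theta$ and then $\varepsilon_0$ small proves (7), and gives $E'\le\varepsilon$.

For the remaining conditions of goodness, we have $|\Phi'|\le(1+C\varepsilon)|\Phi|\le(\theta r)^{-1/8}$. By (6), the root mean square of $u-u_0'$ on the new cylinder is at most $Cr|\Phi|/W\le Cr|\Phi|^{1+a}$. Its product with $|\Phi'|$ is at most $Cr^{11/16}\le(\theta r)^{1/2}$. The pointwise condition on $u$ persists because the new cylinder lies inside the old one.

*Step 4: The increment.* Test $\partial_tv_e+\partial_yp_e=0$ with $K_y$, which vanishes at the node. Using $\partial_yv_e=-(p_e+n_e)$, we obtain the exact identity
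$$
\iint p_e(K_t+K_{yy})+\iint n_eK_t=\int v(t,0)K_t(t,0)\,dt .
$$
The right side is independent of $e$. If the old frame is centered, (13) gives
$$
\langle p_e\rangle_\theta={\rm const}+b_e\iint(\Psi-P)^2K_t+O(\eta BF+r^{1/2}). \tag{16}
$$
Taylor's formula gives
$$
W\big(G_e(\Phi_e')-G_e(\Phi_e)\big)=\delta_e+\tfrac12b_e\delta_e^2+O(\eta^2B^3). \tag{17}
$$
By (12) and (15), $\delta_e=P'-P+O(F)$ and $\langle y\partial_yp_e\rangle_\theta=N'+O(F)$. Insert (15) and (16) into (17), and use these two relations in the quadratic terms. The coefficient of $b_e$ is then (5). Since $\eta^2B^3\le C\eta BF$, this proves (8). ∎

### E. Proof of Proposition 7

The assertions are unchanged by adding a constant to the load, so take $\bar q_j=0$.

(a) The kernel formula gives $|\Psi|\le\Delta$ and $|y\Psi_y|\le C\Delta$. If $|\dot q_j|\le R\Delta$, then $|\Psi_{yy}|=|\Psi_t|\le R\Delta$, and interpolation gives $|\Psi_y|\le C\Delta\sqrt R$. Thus
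$$
A_r\le C_*\Delta\min(1,r\sqrt R),\qquad I(\tau)\le C\Delta^2\min(1/\tau,R). \tag{18}
$$

For the bound on $\Psi-P_r$, scale to $r=1$. Let $\zeta\in C_c^\infty(\frac12,1)$ have integral one. At each time, Hardy's inequality bounds $\Psi-\int\Psi\zeta$ by $y\Psi_y$ in $L^2(0,1)$. Since $\frac d{dt}\int\Psi\zeta=-\int\Psi_y\zeta'$, this average varies by at most $C_*A_r$. So $\Psi$ is within $C_*A_r$ of a constant in $L^2(Q_1)$, and $P_r$ is equally close to that constant. The bound on $\omega_r$ follows from (5).

(b) The function $y\Psi_y-\Psi$ has zero $y$-derivative at $y=0$, and $(\partial_t-\partial_y^2)(y\Psi_y-\Psi)=-2\Psi_t$. Testing with $K_r$ gives
$$
2\iint\Psi\,\partial_tK_r=(N_{\theta r}-P_{\theta r})-(N_r-P_r).
$$
Expanding the square in (5) now yields
$$
\omega_r=\iint\Psi^2\,\partial_tK_r+\big(\tfrac12P_{\theta r}^2-P_{\theta r}N_{\theta r}\big)-\big(\tfrac12P_r^2-P_rN_r\big).
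$$
All terms telescope. The $L^1$ norm of $\partial_t(\chi_r\Gamma)-\mathbf 1_{\{t>-r^2\}}\Gamma_t$ is finite and independent of $r$. Hence
$$
\Omega_n=\int_{-r_0^2}^{-r_n^2}\!\int_0^\infty\Gamma_t\Psi^2\,dy\,dt+O(\Delta^2).
$$

The weight $\Upsilon=-\frac12y\Gamma_y=\frac12yH(-t,y)$ has integral $\frac12$ in $y$, vanishes to second order at $y=0$, and satisfies $\Upsilon_t+\Upsilon_{yy}=\Gamma_t$. Since $(\partial_t-\partial_y^2)\Psi^2=-2\Psi_y^2$,
$$
\int_0^\infty\Gamma_t\Psi^2\,dy=I(-t)+\frac d{dt}\int_0^\infty\Upsilon\Psi^2\,dy. \tag{$*$}
$$
Integrating in time proves (b).

(c) Define $r_k$ and $\sigma_k$ for all integers $k$. By (18), $\sigma_k\le C\Delta^2$. We claim that
$$
A_k\le C\sum_{l\in\mathbb Z}\theta^{|k-l|}\sigma_l^{1/2}.
$$
In the region $y^2\le|t|$ we have $yH\asymp y^2|t|^{-3/2}$. This region contributes at most $C\sum_{l\ge k}\theta^{3(l-k)}\sigma_l$ to $A_k^2$.

On the parabola $y^2=|t|$ with $r_{l+1}\le y\le r_l$, the interior estimate for the heat equation gives $|\Psi_y|\le Cr_l^{-1}(\sigma_l+\sigma_{l-1})^{1/2}$. So on the whole parabola,
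$$
|\Psi_y|\le C\sum_l\sigma_l^{1/2}\,r_l^{-1}\exp(t/r_l^2-y/r_l).
$$
The right side solves the heat equation, and $|\Psi_y|\le C\Delta/y$ tends to zero at infinity in the region $y^2\ge|t|$. The maximum principle extends the bound to that region. The claim follows from
$$
\big[\,y\,r_l^{-1}\exp(t/r_l^2-y/r_l)\big]_{r_k}\le C\theta^{|k-l|}.
$$

By the claim and Cauchy–Schwarz, $\tilde A_k^2\le C\sum_l(2/3)^{|k-l|}\sigma_l$. Sum over $i\le k\le n$. The indices $l\notin[i,n]$ contribute $O(\Delta^2)$, which proves (c). ∎

### F. Proof of Proposition 6

Let $Z=1/W$ and $\bar b=\sum_ew_eb_e$. Then $\partial_eZ=Zb_e$, the sum $\sum_eX_e$ is conserved, and
$$
\frac d{ds}G_e(X_e)=\partial_eZ-Z\bar b,\qquad \dot Z=Z\mathcal Q,\qquad \mathcal Q:=\sum_ew_e(b_e-\bar b)^2 .
$$
The Hessian of $Z$ is
$$
\nabla^2Z[\xi,\xi]=Z\Big(2\Big(\sum_eb_e\xi_e\Big)^2-\frac{a+1}a\sum_e\frac{b_e^2\xi_e^2}{w_e}\Big).
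$$
It is negative definite by Cauchy–Schwarz, because $a<1$. A solution of the linearized equation with $\sum_e\xi_e=0$ satisfies $\frac d{ds}(\xi_e/Y_e)=(\nabla^2Z\,\xi)_e+{\rm const}$. Hence
$$
\frac d{ds}\sum_e\frac{\xi_e^2}{Y_e}=2\nabla^2Z[\xi,\xi]-\sum_e\xi_e^2\,\frac d{ds}\frac1{Y_e}. \tag{$**$}
$$

(a) At a terminal node, $X$ lies in a bounded simplex. Since $Z$ is nondecreasing and $Z^{1/a}\asymp\min_e|X_e|$, it stays in a compact subset of $\mathcal O$. Then $\int\mathcal Q\,ds<\infty$, so $\dot X\to0$ by uniform continuity. Now $(**)$ gives exponential decay.

(b) Let $\Theta$ be the sum of the positive components of $X$. Let $w_+$ and $w_-$ be the total weights of the positive and negative components. Then
$$
\dot\Theta=\sum_{X_e>0>X_{e'}}w_ew_{e'}(b_e-b_{e'})>0 .
$$
By Cauchy–Schwarz,
$$
\mathcal Q\ge\frac{\dot\Theta^2}{w_+w_-}\ge\dot\Theta\sum_ew_e|b_e|\ge c\,\dot\Theta\,Z^{-1/a}.
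$$
The last step uses the edge with the smallest $|X_e|$, whose weight is bounded below.

Thus $\frac d{ds}Z^{1/a}\ge c\dot\Theta$, and $\min_e|X_e|\ge c\Theta$. Conservation of the sum gives $|X|\le C\Theta$. Hence $\dot\Theta\asymp1/\Theta$, the solution is global, and $|X_e(s)|\asymp\sqrt{1+s}$ for $s\ge0$. This also proves the assertion about $\mathcal K$.

Put $\hat X=X/\sqrt{1+s}$, which stays in a compact subset of $\mathcal O$. Let primes denote derivatives in $\tau=\log(1+s)$. By homogeneity,
$$
\hat X_e'=V_e(\hat X)-\tfrac12\hat X_e=-Y_e(\partial_e\mathcal F+Z\bar b),\qquad \mathcal F=\frac1{2(2+a)}\sum_e\frac{\hat X_e^2}{Y_e}-Z,
$$
with all coefficients evaluated at $\hat X$. Since $\sum_e\hat X_e=\bar q_j\mathrm e^{-\tau/2}$,
$$
\mathcal F'=-\sum_e\frac{(\hat X_e')^2}{Y_e}+O(\mathrm e^{-\tau/2}).
$$
So $\hat X'$ is square integrable and uniformly continuous, and it tends to zero.

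Every limit point therefore solves $V(\vartheta)=\vartheta/2$. Any solution of this equation is a critical point of the strictly convex function $\mathcal F$ on $\mathcal O\cap\{\sum_e\vartheta_e=0\}$, so it is unique. Thus $\hat X\to\vartheta$ and $\sqrt s\,\dot X\to\vartheta/2$.

In particular, each $1/Y_e$ is eventually increasing. By $(**)$, $\sum_e\xi_e^2/Y_e$ is eventually nonincreasing. Since $1/Y_e\asymp(2+s)^{a/2}$, the propagator bound follows. ∎

## Appendix C: Proof of Theorem 3 and the Corollaries

We first find the largest square function compatible with a ramp limit. Keep the observation time at zero and define
$$
\Lambda(n)=\sup\Big\{\int_{\mathrm e^{-n}}^1I(\tau)\,d\tau:\ q_j\text{ measurable},\ |q_j|\le1\Big\},\qquad \kappa=\lim_{n\to\infty}\frac{\Lambda(n)}n . \tag{19}
$$
By parabolic scaling, $\Lambda$ is subadditive, and $\Lambda(n)\le Cn$. So the limit exists.

**Lemma 9.** *We have $0<\kappa\le(2\pi\mathrm e)^{-1/2}$. For each $T>0$, as $R\to\infty$,*
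$$
\sup_{q\in\mathcal U_{\Delta,R}}\ \sup_{t\le T}S(t)=\Delta^2\big(\Lambda(\log R)+O(1)\big),
$$
*and smooth loads attain this asymptotic value.*

*Proof.* For the load $\sin\log|t|$, the function $\tau I(\tau)$ is periodic in $\log\tau$ and not identically zero. Hence $\kappa>0$. The identity $(*)$ holds for bounded measurable loads, and
$$
\int_0^\infty(\Gamma_t)_+\,dy=-\Gamma_y\big(t,\sqrt{2|t|}\big)=\frac{(2\pi\mathrm e)^{-1/2}}{|t|}.
$$
This gives the upper bound on $\kappa$.

Normalize $\Delta=1$ and $\bar q_j=0$. By (18), the range $\tau\le1/R$ contributes $O(1)$ to $S$. Thus $S\le\Lambda(\log R)+C$.

For the lower bound we may assume $T\le1$. Take a load within one of the supremum $\Lambda(\log R)$, and modify it twice.

First, set it to zero before time $-T/2$. For $\tau\le T/4$ this changes $\Psi_y$ by $O(T^{-1/2})$, and so changes $I$ by $O((\tau T)^{-1/2})$. The range $T/4\le\tau\le1$ contributes $O(1)$.

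Second, mollify it on the time scale $C/R$, so that its derivative is at most $R$. Since $|\Psi_{yt}|\le Cy^{-3}$, this changes $y\Psi_y$ by at most $C\min(1,1/(Ry^2))$. It therefore changes $I$ by $O(\tau^{-3/2}R^{-1/2})$.

Both changes have bounded integrals over $1/R\le\tau\le1$. For large $R$, the resulting load, shifted by $T$, lies in $\mathcal U_{1,R}$. ∎

*Proof of Theorem 3.* Apply Theorem 2 with $\epsilon=1$. Part (i) follows from Proposition 6(b) and Lemma 9. Part (ii) follows from Proposition 6(a). ∎

*Proof of Corollary 4.* The construction in Appendix A gives a solution on $t<T$ by a diagonal argument. Theorem 2 applies at each such time, because it involves only the past. Put $h=T-t$. The ramp rate up to time $t$ is at most $\Delta/h$, so (18) gives $S(t)\le C\Delta^2\log(1/h)$ for small $h$.

For the lower bound, restrict (3) to $\tau\ge h$ and $y^2\le\tau+h$. There $H(\tau,y)\ge cH(\tau+h,y)$. Extend the load log-periodically to negative times, which changes the integral by $O(\Delta^2)$ as in Lemma 9. Each period of $\log(\tau+h)$ then contributes the same positive amount. Hence $S(t)\asymp\Delta^2\log(1/h)$, and Proposition 6(b) completes the proof. ∎

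*Proof of Corollary 5.* Subtract $\bar q_j$ from $\Psi$. Let $\mathcal I$ be an interval of length $h\le1$, and split (3) at $\tau=h$.

Put $\zeta(y)=y\,{\rm erfc}(y/(2\sqrt h))$. The integral over $\mathcal I$ of the part $\tau<h$ is at most
$$
\int_{3\mathcal I}\int_0^\infty\zeta\,\Psi_y^2\,dy\,dt=\frac12\int_{3\mathcal I}\int_0^\infty\zeta\,(\partial_y^2-\partial_t)\Psi^2\,dy\,dt\le C\Delta^2h,
$$
by integration by parts. The part $\tau>h$ has time derivative $O(\Delta^2/h)$. To see this, substitute $t'=t-\tau$, differentiate the kernel and the limits of integration, and use $|y\Psi_y|\le C\Delta$.

So on each unit interval, $S$ has mean and BMO norm $O(\Delta^2)$. The John–Nirenberg inequality [20] gives the exponential bound. The second assertion follows from Theorem 2 and $|X(s)-\bar\phi|\le C\sqrt s$. ∎
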